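# THE EXACT PRICE OF IGNORING DEPENDENCE IN CLASSIFICATION USING NON-GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Classifiers built from marginal likelihood ratios accommodate skewed and heavy-tailed features, but they ignore dependence. We determine what this costs, in every dimension and for arbitrary marginal densities. If the two classes share a Gaussian copula with condition number $\kappa$, the sum of the marginal log-likelihood ratios has risk at most $(R^*)^{1/\kappa-o(1)}$ as the Bayes risk $R^*$ tends to zero. No function of these ratios has a better worst-case exponent. When the classes have different copulas, each coming from a well-conditioned log-concave distribution, we show that the Bayes error exponent is, up to dimension-free constants, the sum of a marginal term and a copula term. We then construct a sparse classifier that comes arbitrarily close to the exponent $1/\kappa$ using high-dimensional data and misspecified marginal fits. With rank interactions added, it attains a fixed power of the Bayes risk under class-specific Gaussian copulas, without estimating a precision matrix.

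*Key words and phrases:* Bhattacharyya distance, copula, error exponent, likelihood ratio, naive Bayes.

## 1. Introduction

A univariate density is easy to model flexibly and easy to inspect. It is therefore attractive to replace each feature by the logarithm of the ratio of its two class-specific densities, and to classify using these transformed features. Adding them gives the naive Bayes rule. Combining them by penalized logistic regression gives FANS (Fan et al., 2016) and, with two-piece $t$ margins, the S-RoLLR method of Liu and Huang (2026). The latter authors prove Bayes optimality for a fixed number of independent, correctly modeled features. Under dependence, their bound contains the unquantified error of approximating the log-odds by an additive function. They leave growing dimension and copula modeling to future work. Behind both problems lies one question: how much of the information in dependent non-Gaussian features survives the transformation?

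One line of work studies naive Bayes under dependence. Domingos and Pazzani (1997) show that it can be optimal when independence fails. The closest quantitative result is due to Bickel and Levina (2004), for two Gaussian classes with a common covariance matrix whose correlation matrix has condition number $\kappa$. Their bound implies that naive Bayes retains at least the fraction $4\kappa/(1+\kappa)^2$ of the Bayes error exponent. The proof applies the Kantorovich inequality to two explicit linear rules. It does not cover classes that differ in spread, skewness, or tails, which are the cases that motivate likelihood ratio features.

A second line of work models dependence by copulas. Mai and Zou (2015) and Cai and Zhang (2021) assume that one transformation makes both classes Gaussian. Zhao and Wegkamp (2014) allow class-specific margins and bound the excess risk under a common Gaussian copula, smooth margins, and a sparse precision matrix. Huang and Ruppert (2019) allow class-specific copulas and give sufficient conditions for asymptotically perfect classification. These results do not say how much can be gained by modeling the copula.

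In this paper, we answer the question without smoothness, moment, or tail assumptions on the margins. Under a common Gaussian copula, the worst-case fraction of the error exponent that survives is exactly $1/\kappa$. More generally, among well-conditioned log-concave copulas, a joint model can improve the exponent by more than a constant factor only through a difference between the two class copulas. The main tool is a dimension-free separation of relative entropy into a marginal part and a copula part. Section 2 describes the model and a new classifier, and Section 3 states the results. Section 4 gives two extensions, and Section 5 discusses limitations. All proofs are in Appendices A–E.

## 2. Methodology

### 2.1 A flexible joint feature distribution

Let $Y\in\{0,1\}$ be the class label, and let $\mathbf X\in\mathbb R^p$ have distribution $P_k$ in class $k$. We assume that $P_k$ has a Lebesgue density, and write $f_{jk}$ and $F_{jk}$ for the density and distribution function of its $j$-th margin. The risk of a classifier $g$ is
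$$R(g)=\tfrac12P_0(g=1)+\tfrac12P_1(g=0),$$
and $R^*$ is its minimum. Fixed unequal class probabilities would change every risk by at most a constant factor.

The copula $\mathcal C_k$ is the law of $(F_{1k}(X_1),\dots,F_{pk}(X_p))$ under $P_k$. We call a copula *$K$-regular* if it is the copula of a density $e^{-V}$, where $V$ is twice continuously differentiable and
$$\mathbf I\preceq\nabla^2V\preceq K\mathbf I. \tag{2.1}$$
A Gaussian copula with correlation matrix $\Sigma$ is $K$-regular for $K\ge\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, and for Gaussian copulas we always take such a $K$. For a non-Gaussian example, add to $|\mathbf x|^2/2$ the terms $\log\cosh(x_j-x_l)$ over the edges of a graph of maximum degree $d$. This gives $K=1+2d$.

Regularity restricts only the dependence. The margins may be Cauchy, multimodal, or supported on different sets in the two classes.

### 2.2 Marginal likelihood ratios and measures of separation

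Define $T_j=\log(f_{j1}/f_{j0})$, $\mathbf T=(T_1(X_1),\dots,T_p(X_p))^\top$, and $S=\sum_jT_j(X_j)$. Infinite values are allowed, since almost surely only one sign of infinity occurs within a class. The naive Bayes classifier is $g_{\rm NB}=\mathbb 1(S>0)$. It is the population version of the RoLLR classifier of Liu and Huang (2026).

Write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and $B(P,Q)=-\log\int\sqrt{dP\,dQ}$ for the Bhattacharyya distance. Put
$$B_j=B(f_{j0},f_{j1}),\qquad B_{\rm mar}=\sum_{j=1}^pB_j,\qquad B_{\rm cop}=B(\mathcal C_0,\mathcal C_1).$$
The signal set is $\mathcal I=\{j:B_j>0\}$, and $s=|\mathcal I|$.

### 2.3 Classification based on calibrated features and rank interactions

Suppose that we observe $n\ge2$ independent subjects from each class. We also have pilot densities $\hat f_{jk}$, obtained from separate data and treated as fixed. They may be two-piece $t$ fits, kernel estimates, or any other densities. Choose an integer $m\ge10$ and $\delta\in(0,1)$, and set
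$$\Lambda=m^{2m},\qquad \ell=\log(18mp^2/\delta),\qquad \omega=\sqrt{\ell/n}.$$

The first step calibrates one feature at a time. As in Huber (1965), let $t_j$ be $\log(\hat f_{j1}/\hat f_{j0})$ clipped to $[-\log\Lambda,\log\Lambda]$, with $t_j=0$ where both densities vanish. For $\alpha\in\{1/m,\dots,1-1/m\}$, define
$$\xi_{j0}=e^{\alpha t_j(X_j)},\qquad \xi_{j1}=e^{-(1-\alpha)t_j(X_j)}.$$
Let $\bar\xi_{jk}$ and $\hat\sigma_{jk}^2$ be the sample mean and unbiased sample variance of $\xi_{jk}$ in class $k$. Form the upper confidence bounds and the gains
$$M_{jk}=\bar\xi_{jk}+\sqrt2\,\hat\sigma_{jk}\,\omega+\frac{7\Lambda\ell}{3(n-1)},\qquad G_j(\alpha)=-\log\big(M_{j0}^{1-\alpha}M_{j1}^{\alpha}\big).$$
Choose the $\alpha$ that maximizes $\sum_j\max\{G_j(\alpha),0\}$, and call the maximum $\hat G$. At this $\alpha$, define
$$\hat{\mathcal I}=\{j:G_j(\alpha)>0\},\qquad \hat S(\mathbf x)=\sum_{j\in\hat{\mathcal I}}\{t_j(x_j)+\log(M_{j1}/M_{j0})\}. \tag{2.2}$$

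The second step looks for differences in dependence. Let $\hat F_{jk}$ be the empirical distribution functions, and let $\hat{\mathbf u}_k(\mathbf x)$ have entries $\hat F_{jk}(x_j)-1/2$. Let $\hat\Gamma_k$ be the average of $\hat{\mathbf u}_k\hat{\mathbf u}_k^\top$ over the class $k$ sample. In the manner of Candès and Tao (2007), solve the convex program
$$\hat A\in\arg\min\big\{\|A\|_1:\ A=A^\top,\ \|A-(\hat\Gamma_1-\hat\Gamma_0)\|_{\max}\le4\omega,\ \|A\|_{\rm op}\le K\big\}. \tag{2.3}$$
Here $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise norms, and $\hat A=0$ if the program is infeasible. With $\hat{\mathbf u}=(\hat{\mathbf u}_0+\hat{\mathbf u}_1)/2$ and a weight $\theta\ge0$, the classifier is
$$\hat g_\theta=\mathbb 1(\hat S+\theta\hat H>0),\qquad \hat H=\hat{\mathbf u}^\top\hat A\hat{\mathbf u}-\tfrac12{\rm tr}\{\hat A(\hat\Gamma_0+\hat\Gamma_1)\}. \tag{2.4}$$
Each term of the score involves at most two features. The classifier $\hat g_0$ uses the first step only and does not require knowledge of $K$.

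## 3. Theoretical Properties

None of the constants below depends on the dimension $p$.

### 3.1 Bayes risk analysis under dependence

For distributions $P$ and $Q$ with densities on $\mathbb R^p$, let $D_{\rm mar}(Q\|P)$ be the sum of the $p$ divergences between their margins. Let $D_{\rm cop}(Q\|P)$ be the divergence between their copulas.

**Theorem 1.** *Let $P$ have a $K$-regular copula, and let $Q$ be any distribution with a density. Omitting the arguments $(Q\|P)$, we have $D_{\rm mar}\le KD$ and*
$$\frac{D_{\rm mar}+D_{\rm cop}}{40K^4}\le D\le4K^{3/2}(D_{\rm mar}+D_{\rm cop}). \tag{3.1}$$
*When these quantities are finite,*
$$|D-D_{\rm mar}-D_{\rm cop}|\le(K-1)\big\{D_{\rm mar}+6\sqrt{KD_{\rm mar}D_{\rm cop}}\big\}. \tag{3.2}$$

Appendix A gives the proof. For $K=1$, (3.2) is the classical identity for a product reference measure. An exact additive formula is known for general $P$ (Han et al., 2016), but its dependence term involves both sets of margins. In (3.1), the two parts can be varied separately, which leads to a description of the Bayes risk under the following condition.

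- (A1) The copulas $\mathcal C_0$ and $\mathcal C_1$ are $K$-regular.

**Theorem 2.** *Under Condition (A1), with $c_K=160K^6$,*
$$c_K^{-1}(B_{\rm mar}+B_{\rm cop})\le B(P_0,P_1)\le c_K(B_{\rm mar}+B_{\rm cop}). \tag{3.3}$$
*Consequently,*
$$\tfrac14e^{-2c_K(B_{\rm mar}+B_{\rm cop})}\le R^*\le\tfrac12e^{-(B_{\rm mar}+B_{\rm cop})/c_K}. \tag{3.4}$$
*Moreover, $R(g_{\rm NB})\le e^{-B_{\rm mar}/K}$. If the copulas are Gaussian with correlation matrices $\Sigma_0$ and $\Sigma_1$, then $B_{\rm cop}$ lies between two positive multiples of $\|\Sigma_1-\Sigma_0\|_F^2$ that depend only on $K$.*

Appendix B gives the proof. Along any sequence of problems with bounded $K$, perfect classification is asymptotically possible if and only if $B_{\rm mar}+B_{\rm cop}\to\infty$. This criterion parallels Kakutani's (1948) for product measures, and (3.3) parallels the estimates of Devroye et al. (2018) for Gaussian measures. Theorem 2 also shows that naive Bayes collects the marginal part of the exponent up to a constant factor, even when the copulas differ.

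### 3.2 Risk analysis under a common copula

When the classes share a Gaussian copula, the loss can be identified exactly.

- (A2) $\mathcal C_0=\mathcal C_1$. If this copula is Gaussian with correlation matrix $\Sigma$, set $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Otherwise, set $\kappa=K^2$.

**Theorem 3.** *Under Conditions (A1)–(A2), $R(g_{\rm NB})\le(4R^*)^{1/(2\kappa)}$. If $R^*>0$ and $N=32+\log(1/R^*)$, then*
$$R(g_{\rm NB})\le(R^*)^{1/\kappa}\exp(CN^{4/5}\log N), \tag{3.5}$$
*where $C$ depends only on $K$. If the $T_j$ are finite, (3.5) also holds for $\mathbb 1(\beta_0+\boldsymbol\beta^\top\mathbf T>0)$ whenever the population logistic loss of $(\beta_0,\boldsymbol\beta)$ is at most twice its infimum.*

Thus $R(g_{\rm NB})\le(R^*)^{1/\kappa-o(1)}$ as $R^*\to0$, uniformly over dimensions and margins. The signal may be spread over many weak features or concentrated in a few strong ones. The last statement covers the population version of S-RoLLR. The next theorem shows that the exponent is optimal for Gaussian copulas.

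**Theorem 4.**

*(i) For every positive definite correlation matrix $\Sigma$, there is a sequence of problems with common Gaussian copula $\Sigma$ along which $R^*\to0$ and $R(g_{\rm NB})=(R^*)^{1/\kappa+o(1)}$.*

*(ii) For every $\kappa>1$, there is a sequence of problems with a common Gaussian copula of condition number $\kappa$ along which $R^*\to0$ and every classifier that depends on $\mathbf X$ only through $\mathbf T$ has risk at least $(R^*)^{1/\kappa+o(1)}$.*

Appendices C and D give the proofs. Because $1/\kappa<4\kappa/(1+\kappa)^2$ for $\kappa>1$, the guarantee of Bickel and Levina (2004) fails for every $\Sigma\ne\mathbf I$ once the margins are unrestricted. However, it never fails by more than a factor of four in the exponent. Part (ii) attributes the worst-case loss to the transformation itself. Reweighting $\mathbf T$, or passing it to a nonlinear learner, can help in particular problems but cannot improve on the worst-case exponent of the plain sum.

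### 3.3 Risk and variable selection analysis with estimated features

We measure the combined estimation and misspecification error of the pilot fits by
$$\varepsilon_j=\big\|\hat f_{j0}^{1/2}-f_{j0}^{1/2}\big\|_2+\big\|\hat f_{j1}^{1/2}-f_{j1}^{1/2}\big\|_2,$$
and use two further conditions.

- (A3) $\max_jB_j\le\bar B$ and $m\ge10e^{2\bar B}$.
- (A4) The copulas are Gaussian, and $\Sigma_0$ and $\Sigma_1$ have condition numbers at most $K$.

Condition (A3) says that no single feature separates the classes almost perfectly. It does not bound the total signal. Let $s_2=0$ under (A2), and let $s_2$ be the number of nonzero entries of $\Sigma_1-\Sigma_0$ under (A4). Define
$$\mathcal E=\sum_{j\in\mathcal I}\varepsilon_j^2+\frac{(s+s_2)\ell}{n}.$$

**Theorem 5.** *Under Conditions (A1) and (A3), there are positive constants $c$ and $\theta_0$ depending only on $K$, and $C$ depending only on $(K,\bar B,m)$, such that the following hold with probability at least $1-\delta$.*

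*(i) $\{j:B_j>C(\varepsilon_j^2+\ell/n)\}\subseteq\hat{\mathcal I}\subseteq\mathcal I$, and $R(\hat g_0)\le e^{-\hat G/K}$.*

*(ii) Under (A2), $R(\hat g_0)\le C\,(R^*)^{(1-6/m)/\kappa}\,e^{C\mathcal E}$.*

*(iii) Under (A4), $R(\hat g_\theta)\le C\,(R^*)^{c\theta}\,e^{C\mathcal E}$ for $0<\theta\le\theta_0$.*

Appendix E gives the proof. When $R^*\to0$ and $\mathcal E=o\{\log(1/R^*)\}$, part (ii) comes arbitrarily close to the optimal exponent by taking $m$ large. Under a common copula, it suffices for the latter condition that the average of $\varepsilon_j^2+\ell/n$ over the signal features be negligible relative to their average $B_j$. Hence $s$ may exceed $n$. Errors in fitting the noise features do not enter $\mathcal E$.

Part (iii) compares a score made of main effects and pairwise rank products with the unrestricted Bayes classifier. It requires no sparsity of $\Sigma_k$ or $\Sigma_k^{-1}$, and no relation between the margins of the two classes.

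## 4. Extensions

### 4.1 Discrete and mixed features

The bound $R(g_{\rm NB})\le(R^*)^{1/\kappa-o(1)}$ does not require marginal densities. Suppose that $X_j=F_{jk}^{-1}(U_j)$ in class $k$, where $\mathbf U$ follows the common copula and the $F_{jk}$ are arbitrary. Put $\bar F_j=(F_{j0}+F_{j1})/2$, and define $T_j$ using densities with respect to $\bar F_j$. Let $\tilde F_{jk}$ have density $(dF_{jk}/d\bar F_j)\circ\bar F_j^{-1}$ on $(0,1)$, and set $\tilde X_j=\tilde F_{jk}^{-1}(U_j)$.

Then $X_j=\bar F_j^{-1}(\tilde X_j)$ almost surely, because both sides are nondecreasing functions of $U_j$ with the same law. Thus $\tilde{\mathbf X}$ has the same marginal likelihood ratios as $\mathbf X$ and no larger Bayes risk. Theorem 3 applied to $\tilde{\mathbf X}$ gives the claim.

### 4.2 Plug-in copula classifiers

Assume (A1), and let $\hat P_k$ combine the margins $\hat f_{jk}$ with a $K$-regular copula $\hat{\mathcal C}_k$. The likelihood ratio classifier based on $(\hat P_0,\hat P_1)$ has excess risk at most $\sum_k{\rm TV}(P_k,\hat P_k)$, where TV is the total variation distance. Since ${\rm TV}^2\le2B$, (3.3) bounds this by
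$$\sum_{k=0}^1\Big[2c_K\Big\{\sum_jB(f_{jk},\hat f_{jk})+B(\mathcal C_k,\hat{\mathcal C}_k)\Big\}\Big]^{1/2}.$$
A regular copula therefore amplifies marginal fitting errors by at most a constant, even when its density is unbounded and the fitted tails are wrong.

## 5. Discussion

Well-conditioned dependence that is shared by the classes costs marginal likelihood ratios a constant factor in the error exponent. For Gaussian copulas, the worst-case factor is exactly the condition number. Dependence that differs between the classes is a separate source of signal, and under Gaussian copulas pairwise rank products recover a fixed fraction of it.

The results are most informative when the Bayes risk is small. We do not claim that the exponent $1/K^2$ for non-Gaussian copulas, or the exponent in Theorem 5(iii), is optimal. The tuning constants in Section 2.3 were chosen for the proofs and have not been studied numerically. Strong common factors and $t$ copulas are outside the scope of the dimension-free guarantees.

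## Supplementary Materials

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $K$ unless stated otherwise.

### Appendix A. Proof of Theorem 1

Let $\mu$ have a density $e^{-V}$ satisfying (2.1), with margins $\mu_j$ of densities $e^{-V_j}$. Differentiation under the integral gives
$$V_j'=E_\mu(\partial_jV\mid x_j),\qquad V_j''=E_\mu(\partial_j^2V\mid x_j)-{\rm Var}_\mu(\partial_jV\mid x_j)\le K.$$
Margins of log-concave functions are log-concave (Prékopa, 1973). Applying this to $e^{-V+x_j^2/2}$ gives $V_j''\ge1$. Hence $W(\mathbf x)=V(\mathbf x)-\sum_jV_j(x_j)$ satisfies
$$\|\nabla^2W\|_{\rm op}\le K-1,\qquad E_\mu(\partial_jW\mid x_j)=0. \tag{A.1}$$

The first inequality of the next lemma is the transport inequality of Talagrand (1996) in its strongly log-concave form. The second uses the idea, taken from Ascolani et al. (2024), of applying only some components of a triangular map.

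**Lemma A.1.** *Let $D(\nu\|\mu)<\infty$ and $\mathbf Z\sim\mu$. There is a map $\Psi={\rm id}+\mathbf u$ with $\Psi(\mathbf Z)\sim\nu$ such that, if $\nu^{(j)}$ is the law of $\mathbf Z^{(j)}=\mathbf Z+u_j(\mathbf Z)\mathbf e_j$, then*
$$E|\mathbf u(\mathbf Z)|^2\le2D(\nu\|\mu),\qquad \sum_jD(\nu^{(j)}\|\mu)\le KD(\nu\|\mu).$$

*Proof.* Since $\mu$ has sub-Gaussian tails, $\nu$ has finite second moments. Let $\Psi$ be the Knothe–Rosenblatt map. Its component $\Psi_j(x_1,\dots,x_j)$ is increasing in $x_j$ and carries the conditional law of the $j$-th coordinate under $\mu$, given $\mathbf x_{<j}$, to that under $\nu$, given $\Psi_{<j}(\mathbf x)$.

An increasing map $r$ that carries a positive density $f$ on $\mathbb R$ to a density $\tilde f$ satisfies $\tilde f(r)r'=f$ almost everywhere. Apply this to the successive conditional laws. Apply it also to $\mu(\cdot\mid\mathbf x_{-j})$, whose image under $\Psi_j$ has a density because this law is equivalent to that of the $j$-th coordinate given $\mathbf x_{<j}$. We obtain
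$$D(\nu\|\mu)=E\Big\{V(\Psi(\mathbf Z))-V(\mathbf Z)-\sum_j\log\partial_j\Psi_j\Big\},$$
$$D(\nu^{(j)}\|\mu)=E\big\{V(\mathbf Z^{(j)})-V(\mathbf Z)-\log\partial_j\Psi_j\big\}.$$
On almost every line parallel to $\mathbf e_j$, Stieltjes integration by parts gives
$$\int\Psi_j\,\partial_jV\,e^{-V}dx_j=\int e^{-V}d\Psi_j\ge\int\partial_j\Psi_j\,e^{-V}dx_j.$$
Since $E(Z_j\partial_jV)=1$, it follows that $\partial_j\Psi_j$ is integrable and that
$$J_j:=E(u_j\partial_jV-\log\partial_j\Psi_j)\ge E(\partial_j\Psi_j-1-\log\partial_j\Psi_j)\ge0.$$
Taylor's theorem and (2.1) now give
$$D(\nu\|\mu)\ge\tfrac12E|\mathbf u|^2+\sum_jJ_j,\qquad D(\nu^{(j)}\|\mu)\le\tfrac K2Eu_j^2+J_j.$$
Both claims follow. ∎

**Lemma A.2.** *If $D(\nu\|\mu)<\infty$ and $\mathbf v(\mathbf x)=(v_1(x_1),\dots,v_p(x_p))$ is in $L^2(\nu)$, then*
$$|E_\nu\langle\mathbf v,\nabla W\rangle|\le3(K-1)\{2KD(\nu\|\mu)\,E_\nu|\mathbf v|^2\}^{1/2}.$$

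*Proof.* Write
$$\partial_jW(\Psi(\mathbf Z))=\{\partial_jW(\Psi(\mathbf Z))-\partial_jW(\mathbf Z)\}+\{\partial_jW(\mathbf Z)-\partial_jW(\mathbf Z^{(j)})\}+\partial_jW(\mathbf Z^{(j)}).$$
Multiply by $v_j(\Psi_j(\mathbf Z))$, sum over $j$, and take expectations. By (A.1), each of the two differences, viewed as a vector indexed by $j$, has norm at most $(K-1)|\mathbf u|$. Each therefore contributes at most $(K-1)\{2D(\nu\|\mu)E_\nu|\mathbf v|^2\}^{1/2}$ in absolute value.

The last term contributes $\sum_j\int v_jr_j\,d\nu_j$, where $r_j(t)=E_{\nu^{(j)}}(\partial_jW\mid x_j=t)$ and $\nu_j$ is the common $j$-th margin of $\nu$ and $\nu^{(j)}$. The conditional law $\mu(\cdot\mid x_j=t)$ satisfies (2.1) in dimension $p-1$. Under it, the $(K-1)$-Lipschitz function $\partial_jW$ has mean zero. The first inequality of Lemma A.1 thus gives
$$r_j(t)^2\le2(K-1)^2D\{\nu^{(j)}(\cdot\mid x_j=t)\,\|\,\mu(\cdot\mid x_j=t)\}.$$
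By the chain rule and the second inequality of that lemma,
$$\sum_j\int r_j^2\,d\nu_j\le2(K-1)^2KD(\nu\|\mu).$$
The Cauchy–Schwarz inequality and $2+\sqrt K\le3\sqrt K$ complete the proof. ∎

*Proof of Theorem 1.* If $D_{\rm mar}=\infty$, then $D=\infty$ by data processing, so assume $D_{\rm mar}<\infty$. Choose $\mu$ with the same copula as $P$. The coordinatewise quantile map from $P$ to $\mu$ is increasing and one-to-one on a product set of full measure under both $P$ and $Q$. It preserves the copulas and all three divergences, so we may take $P=\mu$. Lemma A.1 with $\nu=Q$ and data processing give $D_{\rm mar}\le KD$.

Now let $\nu$ have the copula of $Q$ and the margins of $\mu$, so that $D(\nu\|\mu)=D_{\rm cop}$. Let ${\rm id}+v_j$ be the increasing map from $\mu_j$ to the margin $Q_j$. Then ${\rm id}+\mathbf v$ carries $\nu$ to $Q$, and Lemma A.1 in dimension one gives $E_\nu|\mathbf v|^2\le2D_{\rm mar}$.

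Put $\mathbf x=\mathbf z+\mathbf v(\mathbf z)$. The density of $Q$ with respect to $\otimes_jQ_j$ at $\mathbf x$ equals the density of $\nu$ with respect to $\otimes_j\mu_j$ at $\mathbf z$. Also, $\mu$ has density $e^{-W}$ with respect to $\otimes_j\mu_j$. Hence, $\nu$-almost surely,
$$\log\frac{dQ}{d\mu}(\mathbf x)=\log\frac{d\nu}{d\mu}(\mathbf z)+\sum_j\log\frac{dQ_j}{d\mu_j}(x_j)+W(\mathbf x)-W(\mathbf z).$$
Both $W$ terms are integrable because $W$ grows at most quadratically. Therefore
$$D=D_{\rm cop}+D_{\rm mar}+E_\nu\{W(\mathbf z+\mathbf v)-W(\mathbf z)\}, \tag{A.2}$$
and $D$ is finite exactly when $D_{\rm cop}$ is. In the finite case, expand $W$ to first order. Lemma A.2 bounds the linear term by $6(K-1)\sqrt{KD_{\rm mar}D_{\rm cop}}$, and (A.1) bounds the remainder by $(K-1)D_{\rm mar}$. This proves (3.2).

The upper bound in (3.1) follows from $2\sqrt{xy}\le x+y$. For the lower bound, the square-root term in (3.2) is at most $D_{\rm cop}/2+18K^3D_{\rm mar}$. Thus
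$$D_{\rm mar}+D_{\rm cop}\le2D+(2K+36K^3)D_{\rm mar}\le40K^4D.\qquad∎$$

In what follows, set $a=b=K$ for a general $K$-regular copula. For a Gaussian copula, we may instead set $a=\lambda_{\max}(\Sigma)$ and $b=1/\lambda_{\min}(\Sigma)$. In both cases $1\le a,b\le K$, and under (A2) we choose them so that $ab=\kappa$.

**Lemma A.3.** *If $P$ has such a copula, then*
$$E_P\prod_jh_j(X_j)^{1/a}\le\prod_j\{E_Ph_j(X_j)\}^{1/a}\quad\text{for }h_j\ge0, \tag{A.3}$$
$${\rm Var}_P\sum_jh_j(X_j)\le a\sum_j{\rm Var}_Ph_j(X_j)\quad\text{for square-integrable }h_j, \tag{A.4}$$
$$D(Q\|P)\le bD_{\rm mar}+D_{\rm cop}+C\sqrt{D_{\rm mar}D_{\rm cop}}. \tag{A.5}$$

*Proof.* For Gaussian copulas, (A.3) is Theorem 1 of Chen et al. (2015), which gives this inequality for standard normal variables whose correlation matrix satisfies $\Sigma\preceq a\mathbf I$.

For $a=K$, we use the duality of Carlen and Cordero-Erausquin (2009). Take $h_j$ bounded away from zero and infinity, and let $dQ\propto\prod_jh_j^{1/a}dP$. By Theorem 1 and the Gibbs variational inequality,
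$$a\log E_P\prod_jh_j^{1/a}=\sum_jE_Q\log h_j-aD\le\sum_jE_Q\log h_j-D_{\rm mar}\le\sum_j\log E_Ph_j.$$
Truncation and Fatou's lemma extend this to all $h_j\ge0$.

For (A.4), apply (A.3) to $e^{th_j}$ with $h_j$ bounded and centered, compare the terms of order $t^2$, and pass to limits in $L^2$. With $a=K$, this inequality also appears in Arnese and Lacker (2026).

With $b=K$, (A.5) follows from (3.2). In the Gaussian case, rescale (A.2) to unit marginal variances. The Taylor remainder is then $\frac12E_\nu\mathbf v^\top(\Sigma^{-1}-\mathbf I)\mathbf v\le(b-1)D_{\rm mar}$, and the linear term is unchanged. ∎

### Appendix B. Proof of Theorem 2

For any two distributions,
$$2B(P_0,P_1)=\inf_Q\{D(Q\|P_0)+D(Q\|P_1)\}. \tag{B.1}$$
When $B$ is finite, the infimum is attained at the normalized geometric mean $Q^\circ$ of the two densities, because the sum equals $2B+2D(Q\|Q^\circ)$.

For the lower bound in (3.3), apply the lower bound in (3.1) to $D(Q^\circ\|P_0)$ and $D(Q^\circ\|P_1)$. Then apply (B.1) to each pair of margins and to the pair of copulas.

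For the upper bound, assume $B_{\rm mar}+B_{\rm cop}<\infty$. Let $\mathcal C$ be the copula of the normalized geometric mean of $\mathcal C_0$ and $\mathcal C_1$. By (3.1),
$$D(\mathcal C\|\mathcal C_0)+D(\mathcal C\|\mathcal C_1)\le80K^4B_{\rm cop}.$$
Let $Q$ have copula $\mathcal C$ and marginal densities proportional to $\sqrt{f_{j0}f_{j1}}$. Then (B.1) and (3.1) give
$$2B(P_0,P_1)\le4K^{3/2}(2B_{\rm mar}+80K^4B_{\rm cop}),$$
which proves (3.3).

Since $2R^*=\int\min(dP_0,dP_1)$, the Cauchy–Schwarz inequality gives
$$\tfrac14e^{-2B(P_0,P_1)}\le R^*\le\tfrac12e^{-B(P_0,P_1)}, \tag{B.2}$$
and (3.4) follows. Markov's inequality and (A.3) with $h_j=e^{\pm T_j/2}$ give, for real $x$,
$$\max\{P_0(S\ge x),P_1(S\le-x)\}\le e^{-(B_{\rm mar}+x/2)/a}. \tag{B.3}$$
Taking $x=0$ and $a=K$ bounds $R(g_{\rm NB})$.

For Gaussian copulas, $B_{\rm cop}=\frac12\sum_i\log\{(1+\lambda_i)/(2\sqrt{\lambda_i})\}$, where the $\lambda_i$ are the eigenvalues of $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$. The eigenvalues of each $\Sigma_k$ lie in $[1/K,K]$, so $\lambda_i\in[K^{-2},K^2]$. Hence $B_{\rm cop}$ is comparable to
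$$\sum_i(\lambda_i-1)^2=\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F^2,$$
and therefore to $\|\Sigma_1-\Sigma_0\|_F^2$. ∎

### Appendix C. Proof of Theorem 3

Under (A2), take $Q$ in (B.1) with the common copula and margins proportional to $\sqrt{f_{j0}f_{j1}}$. Then (A.5) gives $B(P_0,P_1)\le bB_{\rm mar}$, an inequality that is trivial if $B_{\rm mar}=\infty$. Together with (B.2) and (B.3), this proves $R(g_{\rm NB})\le(4R^*)^{1/(2\kappa)}$.

Removing the factor two requires a sharper lower bound on $R^*$. Define $\psi_j(\alpha)=-\log\int f_{j0}^{1-\alpha}f_{j1}^\alpha$ for $0<\alpha<1$. This function is concave and nonnegative, and $\psi_j(1/2)=B_j$. Consequently,
$$2\min(\alpha,1-\alpha)B_j\le\psi_j(\alpha)\le2B_j. \tag{C.1}$$

**Lemma C.1.** *Assume (A1), (A2), and $B_{\rm mar}<\infty$. Let $\tau\ge1$, $0<\eta\le1/2$, and $\mathcal J=\{j:B_j>\tau\}$. For $j\in\mathcal J$, let $A_j$ be the set on which $T_j$ lies in a given interval of length one. For $j\notin\mathcal J$, let $A_j=\{f_{j0}f_{j1}>0\}$. Put*
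$$\chi(\alpha)=-\sum_j\log\int_{A_j}f_{j0}^{1-\alpha}f_{j1}^\alpha,\qquad\chi^*=\sup_{0<\alpha<1}\chi(\alpha).$$
*If $\chi^*<\infty$, then*
$$\log(1/R^*)\le\frac{b\chi^*}{1-\eta}+C\big(1+\sqrt{\chi^*}+\eta^{-1}\sqrt{\tau B_{\rm mar}}\big).$$

*Proof.* **Step 1: a distribution close to both classes.** The function $\chi$ is smooth, concave, and nonnegative. Let $\alpha$ maximize it on $[\eta,1-\eta]$, and let $L$ be its tangent line at $\alpha$. Concavity gives $L(0),L(1)\ge0$, and maximality gives $L(\eta),L(1-\eta)\le\chi^*$. Since $L$ is affine,
$$\max\{L(0),L(1)\}\le\chi^*/(1-\eta).$$
Let $Q$ have the common copula and margins $q_j\propto\mathbb 1_{A_j}f_{j0}^{1-\alpha}f_{j1}^\alpha$. Then $E_QS=-\chi'(\alpha)$. For $k\in\{0,1\}$, we have, $Q$-almost surely,
$$\sum_j\log\frac{q_j}{f_{jk}}(X_j)=\chi(\alpha)+(\alpha-k)S=L(k)+(\alpha-k)(S-E_QS). \tag{C.2}$$

**Step 2: fluctuations of $S$.** For $j\in\mathcal J$, we have ${\rm Var}_QT_j\le1\le B_j$. For $j\notin\mathcal J$, (C.1) gives
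$$q_j\le e^{2B_j}\max(f_{j0},f_{j1})\,e^{-\eta|T_j|}.$$
If $B_j\le1$, the inequality $y^2e^{-\eta y}\le C\eta^{-2}(1-e^{-y/2})^2$ for $y\ge0$ yields
$$E_QT_j^2\le C\eta^{-2}\int(\sqrt{f_{j1}}-\sqrt{f_{j0}})^2\le C\eta^{-2}B_j.$$
If $1<B_j\le\tau$, then $Q(|T_j|>y)\le2e^{2B_j-\eta y}$, and so $E_QT_j^2\le C\eta^{-2}B_j^2$. By (A.4),
$${\rm Var}_QS\le C\eta^{-2}\tau B_{\rm mar}. \tag{C.3}$$

**Step 3: conditioning on a Bayes decision.** For some $k$, the set $O$ on which the Bayes classifier outputs $1-k$ has $Q(O)\ge1/2$. Let $Q'=Q(\cdot\mid O)$. Then $D(Q'\|Q)\le\log2$, so Theorem 1 with reference distribution $Q$ gives
$$D_{\rm mar}(Q'\|Q)+D_{\rm cop}(Q'\|Q)\le C.$$
Because $Q$ and $P_k$ have the same copula, $D_{\rm cop}(Q'\|P_k)\le C$. By (C.2), (C.3), and $dQ'/dQ\le2$,
$$D_{\rm mar}(Q'\|P_k)=D_{\rm mar}(Q'\|Q)+E_{Q'}\sum_j\log\frac{q_j}{f_{jk}}\le\frac{\chi^*}{1-\eta}+C\big(1+\eta^{-1}\sqrt{\tau B_{\rm mar}}\big).$$
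Finally, $R^*\ge P_k(O)/2$, and $-\log P_k(O)\le D(Q'\|P_k)$ because $Q'$ is supported on $O$. Apply (A.5). ∎

*Proof of (3.5).* Let
$$R_1=\max\{P_0(S\ge-1),P_1(S\le1)\}=e^{-r}.$$
Then $R^*\le R(g_{\rm NB})\le R_1$, so $r\le N-32$. By symmetry, assume that the maximum is attained in class 0. From (B.3), $B_{\rm mar}\le ar+1/2\le aN$. Take $\tau=N^{1/5}$ and $\eta=N^{-1/5}$, so that $|\mathcal J|\le aN^{4/5}$.

Since $E_0e^{T_j}\le1$, (A.3) shows that any partial sum of the $T_j$ is at least $x$ with $P_0$-probability at most $e^{-x/a}$. Set $w=\lceil a\{N+\log(4aN)\}\rceil+1$. If $S\ge-1$ and $T_j\le-w$, the other terms sum to at least $w-1$. Hence
$$P_0\{S\ge-1,\ T_j\notin(-w,w]\text{ for some }j\in\mathcal J\}\le2|\mathcal J|e^{-(w-1)/a}\le e^{-r}/2.$$
Divide $(-w,w]$ into $2w$ unit intervals. By the pigeonhole principle, there are sets $A_j$ as in Lemma C.1 such that, for every $\alpha\in(0,1)$,
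$$\frac{e^{-r}}{2(2w)^{|\mathcal J|}}\le P_0\Big(S\ge-1,\ \mathbf X\in\prod_jA_j\Big)\le e^{\{1-\chi(\alpha)\}/a}.$$
The second inequality uses (A.3) with $h_j=\mathbb 1_{A_j}e^{\alpha T_j}$. Thus $\chi^*\le ar+CN^{4/5}\log N$, and Lemma C.1 gives
$$\log(1/R^*)\le abr+CN^{4/5}\log N.$$
This proves (3.5), with $R_1$ in place of $R(g_{\rm NB})$.

For the last statement, consider $\beta_0=0$ and $\beta_j=N$ for all $j$. The tail bound above gives $E_0\max(S,0)\le aNR_1+ae^{-N}$. Since $e^{-N}\le R_1$,
$$E_0\log(1+e^{NS})\le e^{-N}+R_1\log2+NE_0\max(S,0)\le CN^2R_1.$$
Class 1 is symmetric, so the infimum of the logistic loss is at most $CN^2R_1$. The classification risk of any score is at most its logistic loss divided by $\log2$. The extra factor $CN^2$ is absorbed in (3.5). ∎

### Appendix D. Proof of Theorem 4

*Part (i).* Let $\mathbf Z\sim\mathcal N(\mathbf 0,\Sigma)$, and let $\mathbf v$ be a unit eigenvector for $\lambda_{\min}$. Set $\mathbf X=\mathbf Z$ in class 1 and $\mathbf X=t\mathbf v+\mathbf Z/t$ in class 0, and let $t\to\infty$. Both classes have the Gaussian copula $\Sigma$. In class 0,
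$$S=\tfrac12|\mathbf Z|^2-\tfrac12|t\mathbf v+\mathbf Z/t|^2-p\log t.$$
Fix $\epsilon\in(0,1)$. For large $t$, this is positive whenever $|\mathbf Z|\ge(1+\epsilon)t$. Projecting $\mathbf Z$ on a leading eigenvector gives
$$\liminf t^{-2}\log R(g_{\rm NB})\ge-\frac{(1+\epsilon)^2}{2\lambda_{\max}}.$$
The classifier that outputs 0 when $\mathbf v^\top\mathbf X>(1-\epsilon)t$ has class 0 error at most $\exp\{-\epsilon^2t^4/(2\lambda_{\min})\}$. Its class 1 error therefore dominates, and
$$\limsup t^{-2}\log R^*\le-\frac{(1-\epsilon)^2}{2\lambda_{\min}}.$$
Letting $\epsilon\to0$ gives $R(g_{\rm NB})\ge(R^*)^{1/\kappa+o(1)}$. Theorem 3 gives the reverse inequality.

*Part (ii).* Let $(Z_1,Z_2)$ be standard bivariate normal with correlation $\rho=(\kappa-1)/(\kappa+1)$. Let $\Phi$ be the standard normal distribution function. In class $k$, set
$$X_1=\begin{cases}Z_1,&|Z_1|>t,\\ \{Z_1+(2k-1)t\}/2,&|Z_1|\le t,\end{cases}\qquad X_2=\Phi(Z_2)-(1-k)\Phi(t).$$
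These maps are strictly increasing, so the classes share a Gaussian copula with condition number $\kappa$.

For each feature, the two marginal densities agree wherever both are positive. Thus either some $T_j$ is infinite and reveals the label, or $\mathbf T=\mathbf 0$. The latter event is $\{|Z_1|>t,Z_2>t\}$ in class 0 and $\{|Z_1|>t,Z_2<-t\}$ in class 1. In both classes it has probability $\pi_++\pi_-$, where
$$\pi_\pm=P(\pm Z_1>t,\ Z_2>t)=\exp\Big\{-\frac{t^2(1+o(1))}{1\pm\rho}\Big\}.$$
Every classifier based on $\mathbf T$ therefore has risk at least $\pi_+/2$. In contrast, consider the classifier that uses the revealed label when there is one, and otherwise outputs 0 exactly when $X_1>0$. Its error is $\pi_-$ in each class. Hence $R^*\le\pi_-$, while $\pi_+/2=\pi_-^{1/\kappa+o(1)}$. ∎

### Appendix E. Proof of Theorem 5

In this appendix, $C$ may also depend on $\bar B$ and $m$. The constants $c$ and $C_1$ depend only on $K$.

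**Step 1: the sampling event.** We use Theorems 4 and 10 of Maurer and Pontil (2009), for independent copies of a variable in $[0,\Lambda]$ with variance $\sigma^2$. With probability at least $1-4e^{-\ell}$, the sample mean is within $\sqrt2\hat\sigma\omega+7\Lambda\ell/\{3(n-1)\}$ of the expectation. With probability at least $1-e^{-\ell}$, we have $\hat\sigma\le\sigma+\Lambda\sqrt{2\ell/(n-1)}$. Thus, outside an event of probability $10mpe^{-\ell}$,
$$E_k\xi_{jk}\le M_{jk}\le E_k\xi_{jk}+C(\sigma_{jk}\omega+\omega^2) \tag{E.1}$$
for all $j$, $k$, and grid values $\alpha$, where $\sigma_{jk}^2={\rm Var}_k\xi_{jk}$.

Let $\mathbf u_k(\mathbf x)$ have entries $F_{jk}(x_j)-1/2$, and let $\Gamma_k=E_k\mathbf u_k\mathbf u_k^\top$. We have $P(\|\hat F_{jk}-F_{jk}\|_\infty>\omega)\le2e^{-2\ell}$ (Massart, 1990). Together with Hoeffding's inequality, this gives, outside a further event of probability $8p^2e^{-\ell}$,
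$$\max_{j,k}\|\hat F_{jk}-F_{jk}\|_\infty\le\omega,\qquad\max_k\|\hat\Gamma_k-\Gamma_k\|_{\max}\le2\omega. \tag{E.2}$$
The two exceptional events have total probability at most $\delta$. From now on, fix a sample satisfying (E.1) and (E.2).

**Step 2: the gain of one feature.** Fix $j$ and a grid value $\alpha$. For $x,y\ge0$, define
$$\phi_t(x,y)=(1-\alpha)x^2(e^{\alpha t}-1)+\alpha y^2(e^{-(1-\alpha)t}-1).$$
This is convex in $t$, with infimum $x^{2(1-\alpha)}y^{2\alpha}-(1-\alpha)x^2-\alpha y^2$. A minimizer $t(x,y)$ over $|t|\le\log\Lambda$ is the clipped value of $2\log(y/x)$, with $t(0,0)=0$. If $y^2>\Lambda x^2$, clipping increases the value by at most
$$y^2\Lambda^{-(1-\alpha)}\le y^2/m^2\le4(x-y)^2/m^2.$$
The case $x^2>\Lambda y^2$ is symmetric.

At $t=t(x,y)$, both $x|e^{t/2}-1|$ and $y|e^{-t/2}-1|$ are at most $|x-y|$. Therefore
$$\max\{x|e^{\alpha t}-1|,\ y|e^{-(1-\alpha)t}-1|\}\le2\sqrt\Lambda\,|x-y|. \tag{E.3}$$
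For the same $t$, any $(x',y')$, and $z=|x'-x|+|y'-y|$, it follows that
$$|\phi_t(x',y')-\phi_t(x,y)|\le4\sqrt\Lambda\,|x-y|z+\Lambda z^2. \tag{E.4}$$

Write $\mathbf f=(f_{j0}^{1/2},f_{j1}^{1/2})$, and define $\hat{\mathbf f}$ likewise, so that $t_j=t(\hat{\mathbf f})$. Let $t^*=t(\mathbf f)$ and $d=\|f_{j1}^{1/2}-f_{j0}^{1/2}\|_2$, so that $d^2\le2B_j$. Apply (E.4) at $\hat{\mathbf f}$, use $\phi_{t_j}(\hat{\mathbf f})\le\phi_{t^*}(\hat{\mathbf f})$, and apply (E.4) at $\mathbf f$. This gives
$$\int\phi_{t_j}(\mathbf f)\le\int\phi_{t^*}(\mathbf f)+C(d+\varepsilon_j)\varepsilon_j\le e^{-\psi_j(\alpha)}-1+\frac{4d^2}{m^2}+C(d+\varepsilon_j)\varepsilon_j.$$
The left side equals $(1-\alpha)E_0\xi_{j0}+\alpha E_1\xi_{j1}-1$. Also, (E.3) at $\hat{\mathbf f}$ gives
$$\sigma_{jk}\le\|f_{jk}^{1/2}(\xi_{jk}-1)\|_2\le C(d+\varepsilon_j).$$
By (E.1), the weighted arithmetic–geometric mean inequality, and Young's inequality,
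$$M_{j0}^{1-\alpha}M_{j1}^\alpha\le e^{-\psi_j(\alpha)}+10B_j/m^2+C(\varepsilon_j^2+\omega^2).$$
Take logarithms, and use $e^{\psi_j(\alpha)}\le e^{2\bar B}\le m/10$, to obtain
$$G_j(\alpha)\ge\psi_j(\alpha)-B_j/m-C(\varepsilon_j^2+\omega^2). \tag{E.5}$$

**Step 3: parts (i) and (ii).** By (C.1), $\psi_j(\alpha)\ge2B_j/m$ on the grid, so (E.5) gives the first inclusion in (i). For $j\notin\mathcal I$, Jensen's inequality gives $(E_0\xi_{j0})^{1-\alpha}(E_1\xi_{j1})^\alpha\ge1$. Thus $G_j(\alpha)\le0$, which gives the second inclusion.

At the selected $\alpha$, each summand $\hat S_j$ of (2.2) satisfies
$$E_0e^{\alpha\hat S_j}\le e^{-G_j(\alpha)},\qquad E_1e^{-(1-\alpha)\hat S_j}\le e^{-G_j(\alpha)}.$$
By (A.3), for every real $x$,
$$P_0(\hat S\ge x)\le e^{-(\hat G+\alpha x)/a},\qquad P_1(\hat S\le-x)\le e^{-\{\hat G+(1-\alpha)x\}/a}. \tag{E.6}$$
Taking $x=0$ and $a=K$ completes (i).

Let $\chi=\sum_j\psi_j$ and $\chi^*=\sup\chi\ge B_{\rm mar}$. Since $\chi$ is concave and nonnegative, its maximum on the grid is at least $(1-2/m)\chi^*$. Summing (E.5) over $\mathcal I$ gives
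$$\hat G\ge(1-3/m)\chi^*-C\mathcal E. \tag{E.7}$$
Under (A2), apply Lemma C.1 with $\tau=\max(1,\bar B)$ and $\eta=1/m$. Then $\mathcal J$ is empty, and $\log(1/R^*)\le b(1+3/m)\chi^*+C$. Combining this with (E.6) and (E.7) proves (ii).

**Step 4: the interaction score.** Assume (A4), and let $\Delta=\Gamma_1-\Gamma_0$. The entries of $\Gamma_k$ are $(2\pi)^{-1}\arcsin(\Sigma_{k,jl}/2)$ (Kruskal, 1958). Thus $\Delta$ has $s_2$ nonzero entries, and $\|\Delta\|_F\ge\|\Sigma_1-\Sigma_0\|_F/(4\pi)$. Put $B_+=B_{\rm mar}+\|\Delta\|_F^2$. Theorem 2 gives
$$e^{-B_+}\le(4R^*)^c. \tag{E.8}$$
It therefore suffices to prove
$$R(\hat g_\theta)\le C\exp(-c\theta B_++C\mathcal E). \tag{E.9}$$
We take $\theta_0\le1$. We may assume $B_+>0$ and $\mathcal E\le B_+/56^2$, since otherwise (E.9) is trivial. Then
$$\omega\|\Delta\|_1\le\omega\sqrt{s_2}\,\|\Delta\|_F\le B_+/56.$$

By (A.4), $0\preceq\Gamma_k\preceq K\mathbf I$, so $\Delta$ is feasible in (2.3). Consequently, $\|\hat A\|_1\le\|\Delta\|_1$ and $\|\hat A-\Delta\|_{\max}\le8\omega$. These imply
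$${\rm tr}(\hat A\Delta)\ge\|\Delta\|_F^2-8\omega\|\Delta\|_1,\qquad\|\hat A\|_F^2\le\|\Delta\|_F^2+16\omega\|\Delta\|_1\le2B_+.$$

For a new observation from class 0, let $\mathbf U=\mathbf u_0(\mathbf X)$ and $\mathbf r=\{\mathbf u_1(\mathbf X)-\mathbf u_0(\mathbf X)\}/2$. Since $|r_j|\le{\rm TV}(f_{j0},f_{j1})/2$, we have $|\mathbf r|^2\le B_{\rm mar}$. By (E.2), $\hat{\mathbf u}(\mathbf X)$ is within $\omega$ of $\mathbf U+\mathbf r$ in every coordinate, and both vectors have entries in $[-1/2,1/2]$. Hence
$$\hat H\le\{\mathbf U^\top\hat A\mathbf U-{\rm tr}(\hat A\Gamma_0)\}+2\sqrt{B_{\rm mar}}\,|\hat A\mathbf U|+KB_{\rm mar}-\tfrac12\|\Delta\|_F^2+7\omega\|\Delta\|_1.$$

The vector $\mathbf U$ is centered and is a $\sqrt K$-Lipschitz image of a standard Gaussian vector. Thus $P(|h(\mathbf U)-Eh(\mathbf U)|>y)\le2e^{-y^2/(2K)}$ for every 1-Lipschitz $h$. For centered vectors with this property, Adamczak (2015) proves that
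$$P\big(|\mathbf U^\top A\mathbf U-E\,\mathbf U^\top A\mathbf U|>y\big)\le2\exp\Big\{-c\min\Big(\frac{y^2}{\|A\|_F^2},\frac{y}{\|A\|_{\rm op}}\Big)\Big\}.$$
The term in braces in the bound on $\hat H$ therefore exceeds $B_+/16$ with probability at most $2e^{-cB_+}$. Also, $E|\hat A\mathbf U|^2\le2KB_+$, so Lipschitz concentration gives $|\hat A\mathbf U|\le(\sqrt{2K}+1)\sqrt{B_+}$ outside an event of probability $2e^{-cB_+}$. Young's inequality now yields
$$P_0\big(\hat H>-B_+/4+C_1B_{\rm mar}\big)\le4e^{-cB_+}. \tag{E.10}$$

**Step 5: part (iii).** Set $\theta_0=\min\{1,1/(2C_1)\}$. Outside the event in (E.10), an error in class 0 requires
$$\hat S\ge\theta B_+/4-B_{\rm mar}/2. \tag{E.11}$$
By (E.7), $\hat G\ge0.7B_{\rm mar}-C\mathcal E$. Applying (E.6) with $x=-B_{\rm mar}/2$ bounds the probability of (E.11) by $\exp\{-B_{\rm mar}/(5K)+C\mathcal E\}$. This is sufficient for (E.9) when $B_{\rm mar}\ge\theta B_+/100$.

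For the remaining case, we need a tail bound whose rate does not depend on the selected $\alpha$. For each selected $j$, we claim that
$$\log E_0e^{\hat S_j/2}\le10B_j+C(\varepsilon_j^2+\omega^2). \tag{E.12}$$
To prove this, let $t^*$ be the clipped true log-likelihood ratio from Step 2. For $0\le\gamma\le1$, the functions $E_0e^{\gamma t}$ and $E_1e^{-\gamma t}$ change by at most $C(d+\varepsilon_j)\varepsilon_j$ when $t^*$ is replaced by $t_j-z_0$, where $z_0=E_0(t_j-t^*)$. Indeed, on clipped log-ratios we have the pointwise bounds
$$\sqrt{f_{j0}+f_{j1}}\,|t^*|\le C|\sqrt{f_{j1}}-\sqrt{f_{j0}}|,\qquad\sqrt{f_{j0}+f_{j1}}\,|t_j-t^*|\le C|\hat{\mathbf f}-\mathbf f|.$$
They hold because $t(x,y)$ is bounded, homogeneous of degree zero, Lipschitz on the unit quarter circle, and zero on the diagonal. Hence $|z_0|\le C\varepsilon_j$, and $v=t_j-z_0-t^*$ is bounded by $C$, has $L^2$ norm at most $C\varepsilon_j$ in both classes, and satisfies $E_0v=0$ and $|E_1v|\le Cd\varepsilon_j$. A second-order Taylor expansion in $v$, together with $\|e^{\pm\gamma t^*}-1\|_{L^2(f_{jk})}\le Cd$, proves the assertion.

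Next, for $0\le\gamma\le1$,
$$-3B_j\le\log E_0e^{\gamma t^*}\le B_j,\qquad-3B_j\le\log E_1e^{-\gamma t^*}\le B_j, \tag{E.13}$$
where the lower bounds are required, and claimed, only for $\gamma$ on the grid. We prove the first pair of inequalities, as the second is symmetric, and write $\gamma$ for a value in $[1/m,1-1/m]$, which covers all uses below. Clipping changes $E_0e^{\gamma T_j}=e^{-\psi_j(\gamma)}$ by at most
$$\Lambda^{-1/m}\int_{|T_j|>\log\Lambda}\max(f_{j0},f_{j1})\le4d^2/m^2.$$
Relative to $e^{-\psi_j(\gamma)}\ge10/m$, this change is at most $d^2/25\le\min(2B_j,2)/25$. Thus (C.1) gives (E.13) for these $\gamma$, and we use (E.13) only in this range.

Write $\zeta_j=(d+\varepsilon_j+\omega)(\varepsilon_j+\omega)$. All the exponential moments involved are bounded above and below by constants. The two preceding paragraphs and (E.1) therefore give
$$\log E_0e^{t_j/2}\le z_0/2+B_j+C\zeta_j,$$
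$$\log M_{j1}\le-(1-\alpha)z_0+B_j+C\zeta_j,\qquad\log M_{j0}\ge\alpha z_0-3B_j-C\zeta_j.$$
The terms in $z_0$ cancel in $\log E_0e^{\hat S_j/2}$, leaving at most $3B_j+C\zeta_j$. Young's inequality proves (E.12).

Since $\hat{\mathcal I}\subseteq\mathcal I$, (E.12) and (A.3) bound the probability of (E.11) by
$$\exp\big\{-(\theta B_+/8-11B_{\rm mar})/K+C\mathcal E\big\}.$$
When $B_{\rm mar}<\theta B_+/100$, this is at most $\exp\{-\theta B_+/(100K)+C\mathcal E\}$. Class 1 is treated symmetrically. This proves (E.9), and (E.8) completes part (iii). ∎
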